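# Critical Discount Factors for Grassmannian Feature Adaptation with a TD(0) Critic

Claude

*Autonomous unpublished manuscript*

We study the actor-critic scheme of Prabuchandran, Bhatnagar, and Borkar, which tunes the critic's features on the Grassmannian, in the variant where TD(0) computes the critic's weights. We ask for which discount factors features that already represent the value function exactly are guaranteed to be stable. The answer depends on the number of features. The critical discount factor is $\sqrt{12\sqrt2-16}\approx0.9852$ for one feature and $\sqrt{2\sqrt2-2}\approx0.9102$ for any larger number. Below it, exact features are locally exponentially stable for every Markov chain and cost. Above it, they can be unstable. The same constants govern the average cost criterion, with the second singular value of the chain in place of the discount factor. For one feature, we construct attracting limit cycles at every discount factor above the critical one. We also give an average cost problem on which the stochastic algorithm converges, with probability arbitrarily close to one, to the worst policy in its class.

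Additional Key Words and Phrases: Markov decision processes, feature adaptation, temporal difference learning, Grassmann manifold, accretive matrices, limit cycles

## 1. INTRODUCTION

We first recall the algorithm that prompts our question.

### 1.1. Feature Adaptation Preliminaries

A linear critic approximates the value function of a policy by $\Phi r$, where the $K$ columns of $\Phi$ are features and $r$ is a weight vector. Its accuracy depends only on the span of the features. Bhatnagar et al. [2013] therefore proposed gradient descent on the mean square Bellman error over the Grassmannian of $K$-dimensional subspaces. Prabuchandran et al. [2016] developed this into actor-critic algorithms for Markov decision processes (MDPs).

Their analysis assumes that $r$ is computed by the residual gradient scheme of Baird [1995]. Both papers also test a variant in which TD(0) computes $r$ and the feature update is left unchanged. We call it the *TD variant*. It performs well in experiments, and Prabuchandran et al. [2016, Remark 4.1 and Section 7] leave its convergence open.

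There is good reason to expect convergence. On-policy TD(0) is stable for every fixed choice of features, and the two weight vectors agree whenever the features are exact, that is, whenever their span contains the value function. We ask the local question that underlies any convergence proof: *up to what discount factor are exact features stable, and does having more features help?*

### 1.2. Our Contributions

We determine the critical discount factor for every $K$ (Theorem 4.1). It does not depend on the number of states or on the stationary distribution. It drops from about $0.9852$ to about $0.9102$ when a second feature is added, and does not change afterwards. Thus the discount factor $0.9$ is always locally safe, $0.95$ is always locally safe only with one feature, and $0.99$ can fail with any number of features.

For one feature we show that the instability can be permanent. The features can have an asymptotically stable periodic orbit (Theorem 5.1), which the stochastic recursions follow (Proposition 5.2). Along this orbit one component of the critic's error keeps a fixed sign, and this can drive the actor to maximize the average cost (Theorem 5.3). The general convergence question for the TD variant therefore has a negative answer.

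### 1.3. Related Work

Tsitsiklis and Van Roy [1997, 1999] proved convergence of on-policy TD with fixed linear features. The first of these papers also shows divergence for a specially designed nonlinear approximator. Ollivier [2018] observed that TD is a gradient method on reversible chains. Brandfonbrener and Bruna [2020] gave sufficient conditions for convergence that trade reversibility against the conditioning of the approximator.

Closest to our setting, Tang and Munos [2023] hold the weights at the TD fixed point, move the features by the TD semi-gradient, and prove that the value error decreases on reversible chains. Le Lan et al. [2023] study the subspaces learned from several reward functions. Li et al. [2026] analyze feature learning by neural TD on a constructed family of MDPs. The two-timescale networks of Chung et al. [2019] train features on a surrogate loss with its own weights, so the TD weights do not feed back into the features. In the TD variant they do feed back, through the Bellman error gradient. We know of no published stability analysis of this coupling.

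Our linearization is the product of a compression of one accretive matrix and a Schur complement of its adjoint. The phase bounds of Wang et al. [2020, Sections 4 and 6], applied to each factor separately, give stability for discount factors below $1/\sqrt2$. The sharp constants require the relation between the two factors, which we exploit in the spirit of the Kantorovich inequality.

Section 2 states the recursions and Section 3 linearizes their limiting ordinary differential equation (ODE). Section 4 computes the thresholds. Section 5 treats limit cycles, sampling noise, and the actor. Section 6 lists what remains open.

## 2. THE MDP FRAMEWORK AND THE TD VARIANT

### 2.1. The Two Cost Criteria

A fixed policy induces a transition matrix $P$ on $\{1,\dots,N\}$ and a cost vector $k$.

ASSUMPTION 1. *The chain $P$ is irreducible and aperiodic.*

Let $D$ be the diagonal matrix of stationary probabilities, and put $\langle x,x'\rangle=x^TDx'$. The norm $\|\cdot\|$, adjoints, and orthogonality refer to this inner product. The Euclidean norm is $|\cdot|$.

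Put $A=I-\gamma P$, where $\gamma\in(0,1)$ for discounted cost and $\gamma=1$ for average cost. In the first case let $\mathcal X=\mathbb R^N$. In the second let $\mathcal X=\mathbf 1^\perp$, and subtract the average cost from $k$ so that $k\in\mathcal X$. A bar over a vector or subspace denotes its orthogonal projection onto $\mathcal X$.

Both $A$ and $A^*$ map into $\mathcal X$, and $\langle x,Ax\rangle>0$ for nonzero $x\in\mathcal X$. We write $A^{-1}$ for the inverse on $\mathcal X$. The value function, or differential value function, is $V=A^{-1}k$. Define
$$\beta=\big\|\gamma P|_{\mathcal X}\big\|.$$
For discounted cost, $\beta=\gamma$. For average cost, $\beta$ is the second singular value of $P$ with respect to $\langle\cdot,\cdot\rangle$.

ASSUMPTION 2. *We have $V\neq0$ and $K<\dim\mathcal X$. The feature matrix satisfies $\Phi^T\Phi=I$. If $\gamma=1$, its span $S$ does not contain $\mathbf 1$.*

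### 2.2. The Recursions

Let $X_n$ and $Z_n$ be the state and action at time $n$. Put $v_n=\Phi_nr_n$ and
$$\delta_n=k(X_n,Z_n)-\rho_n+\gamma v_n(X_{n+1})-v_n(X_n).$$
Let $\tilde\delta_n$ be the same quantity for a second, conditionally independent transition from $X_n$, ending at $\tilde X_{n+1}$. The TD variant is
$$\begin{aligned}
\rho_{n+1}&=\rho_n+a(n)\big(k(X_n,Z_n)-\rho_n\big),\\
r_{n+1}&=r_n+a(n)\,\delta_n\,\Phi_n(X_n,\cdot)^T,\\
y_{n+1}(i)&=y_n(i)+a(n)\,1_{\{X_{n+1}=i\}}\big(\delta_{n+1}-\gamma\tilde\delta_n-y_n(i)\big),\\
\Phi_{n+1}&=\Gamma\big(\Phi_n+2b(n)(I-\Phi_n\Phi_n^T)y_nr_n^T\big).
\end{aligned}\tag{1}$$
Here $\Gamma$ is Gram–Schmidt orthonormalization, and the first line is replaced by $\rho_n\equiv0$ when $\gamma<1$. The average cost actor is
$$\theta_{n+1}=\operatorname{proj}\big(\theta_n-c(n)\,\delta_n\nabla\ln\pi_{\theta_n}(X_n,Z_n)\big),\tag{2}$$
with projection onto a compact parameter set.

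ASSUMPTION 3. *Each of the three step-size sequences is positive, nonincreasing, square summable, and not summable. Also $b(n)/a(n)\to0$ and $c(n)/b(n)\to0$.*

## 3. THE FLOW ON THE GRASSMANNIAN OF FEATURES

With the policy and $\Phi$ frozen, the first three recursions in (1) have the mean dynamics
$$\dot\rho=-\rho,\qquad \dot r=\Phi^TD(k-\rho\mathbf 1-A\Phi r),\qquad \dot y=D\big(A^*(k-\rho\mathbf 1-A\Phi r)-y\big).\tag{3}$$
This system is block triangular, with stable diagonal blocks $-1$, $-\Phi^TDA\Phi$, and $-D$. At its equilibrium, $v=\Phi r$ is the TD fixed point, characterized by
$$v\in S,\qquad z:=k-Av\perp S,$$
and $y=A^*z$. We write $e=V-\bar v$, so that $z=Ae$. After absorbing the factor 2 into time, the features follow the ODE
$$\dot\Phi=(I-\Phi\Phi^T)\,A^*z\,r^T.\tag{4}$$
This defines an analytic vector field on the subspaces allowed by Assumption 2. Since $|r|=|v|$,
$$\dot v\in|v|^2A^*z+S,\qquad\text{and hence}\qquad\langle z,\dot v\rangle=|v|^2\langle z,Az\rangle.\tag{5}$$
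So $S$ is an equilibrium if and only if $v=0$ or $z=0$.

Call $S$ *exact* if $z=0$, or equivalently $V\in\bar S$. An exact subspace is *stable* if there are $C,\nu>0$ such that every trajectory starting sufficiently near it satisfies $\|z(t)\|\le C\exp(-\nu t)\|z(0)\|$ and converges to an exact subspace. It is *unstable* if there is an $\epsilon>0$ such that some trajectories starting arbitrarily near it reach $\|z\|\geq\epsilon$.

Let $Q$ be the orthogonal projection onto $\mathcal X\cap S^\perp$. On the range of $Q$, define
$$M_S=(QA^*Q)(QA^{-1}Q)^{-1}.\tag{6}$$
Both compressions have positive definite symmetric part, so $M_S$ exists and is invertible.

LEMMA 3.1. *An exact subspace $S_0$ is stable if every eigenvalue of $M_{S_0}$ has positive real part. It is unstable if some eigenvalue has negative real part.*

PROOF. Put $w=QV$. Then $w=Qe=(QA^{-1}Q)z$. Near $S_0$, the norms of $w$, $z$, and $e$ are therefore comparable, and $\dot\Phi$ and $\dot Q$ are $O(\|w\|)$. By (5),
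$$\dot w=\dot Qe-Q\dot v=-|v|^2M_Sw+O(\|w\|^2).\tag{7}$$
Extend $M_S$ by the identity on $\ker Q$. The extension is continuous in $S$. Let $v_0\neq0$ be the TD fixed point at $S_0$.

In the first case, a quadratic Lyapunov function for $-|v_0|^2M_{S_0}$ shows that $w$ decays exponentially while $S$ stays in a small neighborhood of $S_0$. The total displacement of $S$ during that time is $O(\|w(0)\|)$. A trajectory starting close enough thus never leaves the neighborhood, and it converges.

For the second case, the differential $dw$ at $S_0$ maps onto the range of $Q$. Indeed, for $x$ in that range, replacing the basis vector $v_0$ by $v_0-tx$ gives $w=tx+o(t)$. By (7), the linearization $\mathcal L$ of the flow satisfies $dw\circ\mathcal L=-|v_0|^2M_{S_0}\circ dw$. Hence $\mathcal L$ has an eigenvalue with positive real part. The unstable manifold theorem gives a nonconstant orbit tending to $S_0$ as $t\to-\infty$, and $z\neq0$ on that orbit. □

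*Remark 3.2.* The analysis in Prabuchandran et al. [2016] takes the limit of $y_n$ to be $A^TDz=DA^*z$. In their printed recursion, as in (1), the indicator also multiplies $y_n(i)$, which gives $A^*z$. Our stability result concerns the printed recursion. All our counterexamples have $D=I/N$, so they apply to both readings. Their recursion also reuses the cost sample of $\delta_n$ in $\tilde\delta_n$. This changes nothing when costs depend only on the state, and the proof of Theorem 5.3 covers either choice.

*Remark 3.3.* Failure requires irreversibility. If $\gamma<1$ and $A=A^*$, the energy $E=\langle e,Ae\rangle$ used by Ollivier [2018] and Tang and Munos [2023] satisfies $\dot E=-2|v|^2\langle z,Az\rangle\le-2(1-\gamma)^2|v|^2E$. Moreover $\langle v,Av\rangle=\langle V,AV\rangle-E$ is nondecreasing. So $v\to V$ exponentially whenever $v(0)\neq0$.

## 4. THE CRITICAL DISCOUNT FACTORS

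Let $\kappa=\sqrt2-1$, and set
$$\gamma_1=\sqrt{1-\kappa^4}=\sqrt{12\sqrt2-16},\qquad \gamma_K=\sqrt{1-\kappa^2}=\sqrt{2\sqrt2-2}\quad(K\ge2).$$

THEOREM 4.1. *Let $K\geq1$.*

*(i) If $\beta<\gamma_K$, every exact subspace of dimension $K$ is stable.*

*(ii) For each $\beta_0\in(\gamma_K,1)$, there are a discounted problem with $\gamma=\beta_0$ and an average cost problem with $\beta\le\beta_0$, each having an unstable exact subspace of dimension $K$. In both, $P$ is doubly stochastic with positive entries.*

We prove two matrix inequalities, show that they are sharp, and then embed the extremal matrices in Markov chains.

### 4.1. Two Matrix Inequalities

In this subsection, $A$ is any operator on a finite-dimensional real inner product space with $\|I-A\|\le\beta<1$. The subspace $S$ is arbitrary, $Q$ projects onto $S^\perp$, and $M_S$ is given by (6). Put $\tau=\sqrt{1-\beta^2}$. We complexify, taking the inner product linear in its second argument. The norm bound gives
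$$2\operatorname{Re}\langle x,Ax\rangle\ge\|Ax\|^2+\tau^2\|x\|^2,\tag{8}$$
and likewise for $A^*$. If $\lambda$ is an eigenvalue of $M_S$, there is a complex $z\neq0$ with
$$z\perp S,\qquad Q(A^*z-\lambda A^{-1}z)=0.\tag{9}$$
We use the identities $\kappa^2+2\kappa=1$ and $1-\kappa=\kappa(1+\kappa)=\sqrt2\,\kappa$. We also use
$$\frac{\mu(1-\mu)}{1+\mu}\le\kappa^2\qquad(\mu\ge0),\tag{10}$$
which is equivalent to $(\mu-\kappa)^2\ge0$.

LEMMA 4.2. *If $M_S$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$, then $\tau\le\kappa$.*

PROOF. Take $\|z\|=1$ in (9). Put
$$y=A^*z,\quad x=A^{-1}z,\quad p=\langle z,y\rangle,\quad q=\langle z,x\rangle,\quad t=|pq|,\quad u=\|y\|\|x\|.$$
Then $p=\lambda q$, so $\operatorname{Re}(\bar pq)\le0$. Also $\langle y,x\rangle=1$. Cauchy–Schwarz for $y-pz$ and $x-qz$ gives
$$1+t^2\le|1-\bar pq|^2\le(\|y\|^2-|p|^2)(\|x\|^2-|q|^2)\le(u-t)^2.$$
Hence $2t\le u-1/u$.

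By (8), $2\operatorname{Re}p\ge\tau^2+\|y\|^2$ and $2\operatorname{Re}q\ge1+\tau^2\|x\|^2$. Multiplying these and using Cauchy–Schwarz again,
$$\tau^2(1+u)^2\le4\operatorname{Re}p\,\operatorname{Re}q=2\operatorname{Re}(pq)+2\operatorname{Re}(\bar pq)\le2t\le u-1/u.$$
With $\mu=1/u$, this reads $\tau^2\le\mu(1-\mu)/(1+\mu)$. Now apply (10). □

LEMMA 4.3. *If, in addition, $\dim S=1$, then $\tau\le\kappa^2$.*

PROOF. The operators $I-s(I-A)$, $0\le s\le1$, all satisfy the norm bound. Along this path $M_S$ is real and invertible, and it equals the identity at $s=0$. By continuity, we may replace $A$ by an operator on the path for which $M_S$ has an eigenvalue $i\omega$ with $\omega>0$.

Let $B=A/\sqrt\omega$, and let $\phi$ be a real unit vector spanning $S$. By (9), $x=B^{-1}z$ satisfies $(B^*B-i)x\in\mathbb C\phi$. Since $B^*B-i$ is invertible, we can rescale $z$ so that $(B^*B-i)x=\phi$. Write $x=x_2+ix_0$ with $x_0,x_2$ real, and put $x_1=Bx_0$, $x_3=Bx_2$, $x_4=B^*x_3$. Taking real and imaginary parts,
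$$x_2=B^*x_1,\qquad \phi=x_0+x_4,\qquad \phi\perp x_1,\ x_3.\tag{11}$$
With $m_j=\|x_j\|^2$, it follows that
$$\langle x_0,x_2\rangle=m_1,\quad\langle x_2,x_4\rangle=m_3,\quad\langle x_0,x_4\rangle=\langle x_1,x_3\rangle=m_2,\quad m_0+2m_2+m_4=1.$$
Put $\mu=2(m_1+m_3)>0$ and $h=m_0-m_4\in[-1,1]$. Then $\langle\phi,x_2\rangle=\mu/2$ and $\langle\phi,x_0-x_4\rangle=h$. We bound the quantity
$$R=2\langle\xi,B\xi\rangle+2\langle\eta,B^*\eta\rangle,\qquad\text{where }\ \xi=x_0+\kappa x_2,\quad\eta=x_3+\kappa x_1,$$
from both sides.

*Lower bound.* We have $B\xi=x_1+\kappa x_3$ and $B^*\eta=x_4+\kappa x_2$. Expanding,
$$\begin{aligned}
\|\xi\|^2+\|\eta\|^2&=m_0+m_1+m_2+m_3=\tfrac12(1+\mu+h),\\
\|B\xi\|^2+\|B^*\eta\|^2&=m_1+m_2+m_3+m_4=\tfrac12(1+\mu-h).
\end{aligned}$$
By (8), $R\ge\frac{\sqrt\omega}{2}(1+\mu-h)+\frac{\tau^2}{2\sqrt\omega}(1+\mu+h)$. The arithmetic–geometric mean inequality gives
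$$R^2\ge\tau^2\big((1+\mu)^2-h^2\big)\ge\tau^2(1+\mu)(1+\mu-h^2).\tag{12}$$

*Upper bound.* Put $\psi=Q(x_0-x_4)$. By (11), $Qx_0=-Qx_4=\psi/2$, and $Q$ fixes $x_1$ and $x_3$. Therefore
$$R=\sqrt2\,\kappa\,\big[\langle\psi,\,x_1-x_3\rangle+2\langle x_1+x_3,\,Qx_2\rangle\big].$$
Moreover,
$$\begin{aligned}
\|\psi\|^2+2\|x_1+x_3\|^2&=(1-4m_2-h^2)+(\mu+4m_2)=1+\mu-h^2,\\
\|x_1-x_3\|^2+2\|Qx_2\|^2&=(\tfrac12\mu-2m_2)+(2m_2-\tfrac12\mu^2)=\tfrac12\mu(1-\mu).
\end{aligned}$$
Cauchy–Schwarz yields $R^2\le\kappa^2(1+\mu-h^2)\,\mu(1-\mu)$. Compare this with (12) and cancel $1+\mu-h^2>0$. By (10),
$$\tau^2\le\kappa^2\,\frac{\mu(1-\mu)}{1+\mu}\le\kappa^4.\qquad\square$$

### 4.2. Extremal Matrices

LEMMA 4.4. *For each $\beta_0>\gamma_K$, there are a real matrix $A$ with $\|I-A\|<\beta_0$ and a $K$-dimensional subspace $S$ such that $M_S$ is $2\times2$ and both its eigenvalues have negative real part.*

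PROOF. If a matrix $B$ and a number $\tau>0$ satisfy
$$2\langle x,Bx\rangle\ge\tau(\|x\|^2+\|Bx\|^2)\quad\text{for all real }x,\tag{13}$$
then $A=\tau B$ has $\|I-A\|^2\le1-\tau^2$. This scaling multiplies $M_S$ by $\tau^2$, so we may compute with $B$.

*The case $K=1$.* Let $J$ be the $3\times3$ matrix with ones on the superdiagonal and zeros elsewhere. For $\sqrt2<q<2$, put $p=\sqrt{2q}$ and
$$B=\exp(pJ)=\begin{pmatrix}1&p&q\\0&1&p\\0&0&1\end{pmatrix}.$$
Since $B-I=\frac p2J(B+I)$, we have $\|(B-I)x\|^2\le\frac q2\|(B+I)x\|^2$. This is (13) with $\tau=(2-q)/(2+q)$, which tends to $\kappa^2$ as $q\downarrow\sqrt2$. Let $S$ be the second coordinate axis. Since $B^{-1}=\exp(-pJ)$,
$$M_S=\begin{pmatrix}1&0\\q&1\end{pmatrix}\begin{pmatrix}1&q\\0&1\end{pmatrix}^{-1}=\begin{pmatrix}1&-q\\q&1-q^2\end{pmatrix}.$$
Its determinant is 1 and its trace is $2-q^2<0$.

*The case $K=2$.* Identify $\mathbb R^4$ with $\mathbb C^2$. For $\zeta=s+it$ with $s>0$ and $0<t<\pi/2$, take
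$$B=\operatorname{diag}\big(\exp\zeta,\ \exp(-\zeta)\big),\qquad S=\mathbb C\,(1,1).$$
Then (13) holds with equality for $\tau=\cos t/\cosh s$. On $S^\perp=\mathbb C\,(1,-1)$, the operator $M_S$ is multiplication by $\overline{\cosh\zeta}/\cosh\zeta$. This number has negative real part exactly when $\tanh s\,\tan t>1$. Fix $\tanh^2s=\kappa$ and let $\tan^2t\downarrow1/\kappa$. Then $\tau^2\to\kappa(1-\kappa)/(1+\kappa)=\kappa^2$.

*The case $K>2$.* Append $K-2$ coordinates on which $A$ is the identity, and include them in $S$. □

### 4.3. Realization by Markov Chains

We use the theorem of Seymour and Zaslavsky [1984] on spherical designs. For every $n\ge2$ and every degree, there is a finite subset of the unit sphere in $\mathbb R^n$ on which each polynomial of at most that degree has the same average as on the sphere.

LEMMA 4.5. *Let $T$ be a real $n\times n$ matrix with $n\geq2$ and $\|T\|<1$. There are a doubly stochastic matrix $P$ with positive entries and a subspace $\mathcal H\subset\mathbf 1^\perp$, invariant under $P$ and $P^*$, on which $P$ is orthogonally equivalent to $T$.*

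PROOF. Let $f(s)$ be the multiple of $(1+s)^m$ for which $f(u^Tx)$ has spherical average 1 in $x$ for unit vectors $u$. By symmetry, $f(u^Tx)\,x$ has average $\lambda_mu$ for a scalar $\lambda_m$. The density concentrates at $u$ as $m\to\infty$, so $\lambda_m\to1$. Fix $m\geq1$ with $\lambda_m>\|T\|$, and a design $x_1,\dots,x_N$ of degree $m+1$.

For orthogonal $U$, the matrix $P_U(i,j)=f(x_i^TUx_j)/N$ is doubly stochastic. For $a\in\mathbb R^n$, put $\ell_a(i)=\sqrt n\,a^Tx_i$. By the design property, $a\mapsto\ell_a$ is an isometry onto a subspace $\mathcal H\subset\mathbf 1^\perp$, and
$$P_U\ell_a=\lambda_m\ell_{Ua},\qquad P_U^T\ell_a=\lambda_m\ell_{U^Ta}.$$
Choose $t\in(0,1)$ with $t\lambda_m\ge\|T\|$. By the singular value decomposition, the contraction $T/(t\lambda_m)$ is a convex combination $\sum_lw_lU_l$ of orthogonal matrices. Take $P=t\sum_lw_lP_{U_l}+(1-t)\mathbf 1\mathbf 1^T/N$. □

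PROOF OF THEOREM 4.1. For (i), apply Lemma 4.2 or Lemma 4.3 to $A|_{\mathcal X}$ and $\bar S$, and then apply Lemma 3.1.

For (ii), take a matrix $A_0$ and a subspace $S$ from Lemma 4.4. Apply Lemma 4.5 to $T=(I-A_0)/\beta_0$, obtaining $P_1$ and $\mathcal H$. For discounted cost use $P=P_1$ and $\gamma=\beta_0$. For average cost use $P=\beta_0P_1+(1-\beta_0)\mathbf 1\mathbf 1^T/N$, which has $\beta\le\beta_0$.

In both cases $\mathcal H$ is invariant under $A$ and $A^*$, and $A$ acts there as $A_0$. Regard $S$ as a subspace of $\mathcal H$, choose $0\ne V\in S$, and put $k=AV$. Then $S$ is exact, and $M_S$ contains the block from Lemma 4.4. By Lemma 3.1, $S$ is unstable. □

*Remark 4.6.* Very simple chains can be unstable. Take the cycle $j\mapsto j+1$ on 36 states, $\gamma=0.95$, and the two features
$$\cos\frac{\pi j}{3}+\cos\frac{\pi j}{18},\qquad \sin\frac{\pi j}{3}-\sin\frac{\pi j}{18},$$
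with $V$ in their span. Put $\alpha_1=1-\gamma\exp(i\pi/3)$ and $\alpha_2=1-\gamma\exp(-i\pi/18)$. Then $M_S$ has the eigenvalue $\alpha_1\alpha_2\,\overline{(\alpha_1+\alpha_2)}/(\alpha_1+\alpha_2)$, whose argument is about $107^\circ$. A small holding probability makes the chain aperiodic and preserves the instability.

## 5. CONVERGENCE ANALYSIS ABOVE THE THRESHOLD

We now follow the features after they leave an unstable exact subspace. Besides the Poincaré–Bendixson theorem [Perko 2001], we use two standard facts about smooth flows. The points converging to an equilibrium that has an eigenvalue with positive real part form a null set, by the center-stable manifold theorem [Shub 1987]. A compact asymptotically stable set has a smooth proper Lyapunov function $L$ on its basin, with $L=0$ on the set and $L>0>\dot L$ elsewhere [Wilson 1969].

### 5.1. An Attracting Limit Cycle

THEOREM 5.1. *Let $K=1$ and $\beta_0\in(\gamma_1,1)$. In both problems constructed for Theorem 4.1(ii), the flow (4) has a nonconstant periodic orbit $\mathcal O$ that is asymptotically stable in the full space of features. The Bellman error is bounded away from zero on $\mathcal O$. In the discounted problem, $v(t)$ fails to converge to $V$ for almost every initial feature.*

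PROOF. The last claim holds because the linearization at $\mathbb RV$ has an eigenvalue with positive real part. We construct $\mathcal O$ in three steps. Recall that $\dim\mathcal H=3$ and $k,V\in\mathcal H$.

*Step 1: a planar flow.* The lines in $\mathcal H$ form an invariant set. Represent a line by $\phi$ with $\|\phi\|=1$, and put $b=\langle\phi,k\rangle$. Then $v=b\phi/\langle\phi,A\phi\rangle$, and (4) gives
$$\dot b=\frac{Nb}{\langle\phi,A\phi\rangle}\big(\langle k,Ak\rangle+O(b)\big).$$
So $|b|$ increases when it is small and nonzero. Identify the lines having $b\neq0$ with the affine plane $\{x\in\mathcal H:\langle x,k\rangle=1\}$. All forward orbits in this plane eventually stay in one compact set.

By (5), the only equilibrium in the plane is $V/\langle V,k\rangle$. It is a source, by (7) and Lemma 4.4. By Poincaré–Bendixson, every other orbit is periodic or spirals onto a periodic orbit. All periodic orbits surround the source, so they are nested, and they lie in a compact annulus without equilibria.

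*Step 2: a cycle that attracts within the plane.* Consider the periodic orbits that attract from the inside. There is at least one, namely the limit set of a point near the source.

There are only finitely many. Otherwise they accumulate at some point. That point must be periodic, since spiraling onto a periodic orbit is an open condition. The analytic return map there has a nonisolated fixed point, so it is the identity. This contradicts the one-sided attraction of the nearby cycles.

Let $\mathcal O$ be the outermost of these orbits. Its return map is analytic and is not the identity, so $\mathcal O$ either attracts or repels on the outside. If it repelled, a nearby orbit would spiral onto a larger cycle from the inside, contrary to the choice of $\mathcal O$. Hence $\mathcal O$ is asymptotically stable in the plane.

*Step 3: attraction in the other directions.* Now let $S$ be any admissible line with $v\neq0$. By (5), $\dot v=|v|^2A^*z-\sigma v$ for a scalar function $\sigma(t)$. Let $v_\perp$ be the component of $v$ orthogonal to $\mathcal H$, and put $g=\langle v,A^{-1}V\rangle$. Since $z\perp v$ and $z\in\mathcal X$,
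$$\langle V,z\rangle=\langle e,Ae\rangle.\tag{14}$$
Consequently
$$\dot g=|v|^2\langle e,Ae\rangle-\sigma g,\qquad \dot v_\perp=-|v|^2A^*Av_\perp-\sigma v_\perp.\tag{15}$$

On $\mathcal O$, both $v$ and $e$ are nonzero. Thus $\dot g>0$ at any zero of $g$, and the periodic function $g$ has no zero. The source lies in the convex hull of $\mathcal O$ in the plane, and the functional $\langle\cdot,A^{-1}V\rangle$ is positive there. So this functional is positive somewhere on $\mathcal O$. Since $\langle v,k\rangle=\langle v,Av\rangle>0$, the vector $v$ is a positive multiple of its representative in the plane. Hence $g>0$ throughout $\mathcal O$.

Near $\mathcal O$, put $\chi=\|v_\perp\|^2/g^2$. The terms containing $\sigma$ in (15) cancel, leaving
$$\dot\chi\le-\frac{2|v|^2\langle e,Ae\rangle}{g}\,\chi\le-\nu\chi$$
for some $\nu>0$.

Let $L$ be a Lyapunov function for $\mathcal O$ in the plane, extended to nearby lines by orthogonal projection onto $\mathcal H$. For each small $\eta>0$, we have $\dot L<0$ on $\{L=\eta,\ \chi=0\}$. By compactness, the same holds on $\{L=\eta,\ \chi\le\eta'\}$ for small $\eta'$. The sets $\{L\le\eta,\ \chi\le\eta'\}$ therefore give arbitrarily small forward invariant neighborhoods of $\mathcal O$. Any limit set in such a neighborhood lies in $\{\chi=0\}$. It is then a compact invariant subset of the planar basin of $\mathcal O$, so it equals $\mathcal O$. □

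### 5.2. The Stochastic Recursions

The next result is a version of the two-timescale argument of Borkar [1997]. We include a proof because we need it to tolerate a small influence of the actor. Starting the recursions at a large index $m$ amounts to using small initial step-sizes.

PROPOSITION 5.2. *Fix $P$ and $k$. Let $\mathcal C$ be a compact asymptotically stable set of (4), let $\mathcal B$ be a compact subset of its basin, and let $\eta>0$. There is an $\epsilon_0>0$ with the following property. Suppose that, under every action, the transition probabilities and costs of an MDP are within $\epsilon\le\epsilon_0$ of $P$ and $k$. Choose actions by any nonanticipating rule. Start (1) at $n=m$ with the span of $\Phi_m$ in $\mathcal B$ and with $\rho_m,r_m,y_m$ zero. Then, with probability tending to 1 as $m\to\infty$, the iterates are bounded and*
$$\limsup_{n\to\infty}\ \operatorname{dist}\big(v_n,\{v(S):S\in\mathcal C\}\big)\le\eta.$$
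*If $\epsilon=0$, the same statement holds with limit zero.*

PROOF. *Noise.* Let $W_n=(X_n,\tilde X_{n+1},X_{n+1},X_{n+2})$, and let $\varpi$ be its law for the stationary chain $P$. Fix a possible value $o$. Let $G(i)$ be the probability under $P$ that $W_n=o$ given $X_n=i$, and solve $h-Ph=G-\varpi(o)\mathbf 1$.

Then $1_{\{W_n=o\}}-\varpi(o)$ is the sum of $h(X_n)-h(X_{n+1})$, three bounded martingale differences, and an $O(\epsilon)$ term. Summation by parts and Doob's inequality give, for all $o$ and all $l\ge n\ge m$,
$$\Big|\sum_{j=n}^la(j)\big(1_{\{W_j=o\}}-\varpi(o)\big)\Big|\le\xi_n+C\epsilon\sum_{j=n}^la(j),\tag{16}$$
where $\xi_n$ is nonincreasing and $\mathbb E\,\xi_n^2\le C\sum_{j\ge n}a(j)^2$. In particular, $\xi_n\to0$ almost surely. Put
$$\Delta_n=\xi_n+\epsilon+a(n)+\sup_{j\ge n}b(j)/a(j).$$
It suffices to argue deterministically on the event that $\Delta_m$ is below a small constant.

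Let $L$ be a Lyapunov function for $\mathcal C$, and let $\mathcal R$ be a compact sublevel set containing $\mathcal B$ in its interior. The following estimates are uniform while the span $S_n$ of $\Phi_n$ stays in $\mathcal R$.

*Fast variables.* For bounded $u_n=(\rho_n,r_n,y_n)$,
$$u_{n+1}=u_n+a(n)\big[F_{W_n}(u_n,\Phi_n)+O(\Delta_n)\big].$$
Each $F_o$ is affine in $u$ and polynomial in $\Phi$, and $\sum_o\varpi(o)F_o$ is the field (3). Let $u(\Phi)$ be its equilibrium. Choose $T$ so that (3) at least halves the distance to $u(\Phi)$ over any time $T$ or longer, uniformly on $\mathcal R$.

Split the indices into consecutive blocks on which $\sum a(j)$ first reaches $T$. By (16), summation by parts, and Gronwall's inequality, the iterates in a block starting at $n$ stay within $O(\Delta_n)$ of the solution of (3). Each block therefore takes the error $\varepsilon_n=|u_n-u(\Phi_n)|$ to at most $\varepsilon_n/2+C\Delta_n$.

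By induction, $u_n$ stays bounded. After $O(\log(1/\Delta_m))$ blocks we have $\varepsilon_n=O(\Delta_m)$. During those blocks $\Phi_n$ moves by only $O(\Delta_m\log(1/\Delta_m))$. If $\epsilon=0$, then also $\varepsilon_n\to0$.

*Features.* The increment of $\Phi_n$ before orthonormalization is annihilated by $\Phi_n^T$, so Gram–Schmidt changes it by $O(b(n)^2)$. Thus
$$L(S_{n+1})=L(S_n)+2b(n)\big[\dot L(S_n)+O(\varepsilon_n+b(n))\big].$$
For any $\eta'>0$, the function $\dot L$ is negative and bounded away from zero on $\mathcal R\cap\{L\ge\eta'\}$. If $\Delta_m$ is small enough, $S_n$ therefore never leaves $\mathcal R$, and $\limsup L(S_n)\le\eta'$. When $\epsilon=0$, this bound holds for every $\eta'$. Continuity of $S\mapsto v(S)$ completes the proof. □

Take $\epsilon=0$, so that the chain is fixed and costs depend only on the state. For $\gamma<\gamma_K$, the exact subspaces form a compact asymptotically stable set, and the stochastic critic started near it converges to $V$ with high probability. In the problems of Theorem 5.1, the critic started near $\mathcal O$ instead converges to that cycle with high probability.

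### 5.3. Convergence to the Worst Policy

One might hope that the slow actor averages the oscillation away. Equation (14) prevents this: the component of the error $e$ along $A^*V$ is positive at every point of the cycle.

THEOREM 5.3. *There is an average cost MDP with actions $\pm1$ and positive transition probabilities that has the following property. Fix any $\Theta>0$, and use the Gibbs policies $\pi_\theta(i,a)\propto\exp(\theta a)$ with $\theta\in[-\Theta,\Theta]$. The average cost is strictly increasing in $\theta$. Yet for $K=1$ there is a nonempty open set of initial features from which the recursions (1)–(2), started at index $m$ with any $\theta_m$ and with $\rho_m,r_m,y_m$ zero, satisfy*
$$\mathbb P(\theta_n\to\Theta)\longrightarrow1\qquad\text{as }m\to\infty.$$

PROOF. Take the average cost problem $(P,k)$ and the cycle $\mathcal O$ of Theorem 5.1. Put
$$f=A^*V,\qquad \mu=\min_{\mathcal O}\,\langle e,Ae\rangle>0,\qquad \ell=\langle f,V\rangle-\mu/2.$$
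For small $\epsilon>0$ and $a=\pm1$, define
$$p(i,j,a)=P(i,j)+\epsilon a f(j)/N,\qquad k(i,a)=k(i)-\epsilon a\ell.$$
These are positive transition probabilities, because $P$ is positive and $f\perp\mathbf 1$. For every vector $x$,
$$k(i,a)+\sum_jp(i,j,a)x(j)=k(i)+(Px)(i)+\epsilon a\big(\langle f,x\rangle-\ell\big).\tag{17}$$
For $x=V$, the right side is $V(i)+\epsilon a\mu/2$. So $V$ solves the Poisson equation of every $\pi_\theta$, and the average cost is $\frac12\epsilon\mu\tanh\theta$.

On $\mathcal O$, Equation (14) gives
$$\langle f,v\rangle=\langle V,k-z\rangle=\langle f,V\rangle-\langle e,Ae\rangle\le\ell-\mu/2.$$
Apply Proposition 5.2 with $\mathcal C=\mathcal O$, with $\mathcal B$ a compact neighborhood of $\mathcal O$, and with $\eta$ and then $\epsilon$ sufficiently small. With probability tending to 1, the iterates are bounded and eventually $\langle f,v_n\rangle\le\ell-\mu/4$.

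The score in (2) is $Z_n-\tanh\theta_n$. The quantities $v_n$, $\rho_n$, and $\theta_n$ are determined before $Z_n$ is drawn. By (17), the conditional mean of the unprojected increment of $\theta_n$ is
$$c(n)\,\epsilon\,\frac{\ell-\langle f,v_n\rangle}{\cosh^2\theta_n}.$$
On the event above, this is eventually at least $c(n)\epsilon\mu/(4\cosh^2\Theta)$. The martingale parts of the increments form a convergent series almost surely on that event, by localization and $\sum c(n)^2<\infty$.

Since $\sum c(n)=\infty$, the unprojected increments sum to $+\infty$. Their sums over intervals beginning after time $n$ are bounded below by a quantity tending to zero as $n\to\infty$. Projection at $-\Theta$ can only increase $\theta_n$. Hence $\theta_n$ reaches $\Theta$ infinitely often and its later excursions shrink to zero, so $\theta_n\to\Theta$. □

In this example, one feature represents the value function of every policy in the class. The failure is therefore not caused by having too few features.

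## 6. CONCLUDING REMARKS

Replacing the residual gradient weights by TD(0) weights preserves the local stability of exact features for all problems up to a sharp discount factor, about $0.9852$ for one feature and $0.9102$ for more. Without such a restriction, the substitution can produce a permanent oscillation and reverse the direction of the actor.

Several questions remain. We have not treated the boundary case $\beta=\gamma_K$. Below the threshold, our result for irreversible chains is local, and we do not know whether almost every initial subspace converges to an exact one. For $K\ge2$, we do not know whether trajectories leaving an unstable exact subspace can be captured by a cycle, or whether they typically settle at another exact subspace. Finally, Theorem 5.3 concerns the average cost actor. The simultaneous perturbation actor for discounted cost would need a separate analysis.
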